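# Sparse Signal Recovery up to the ℓ₀ Limit by a Branching Homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Concave priors, and homotopies that shrink their scale, are used in the hope of matching $\ell_0$-minimization at tractable cost. The $\ell_0$-model identifies every $S$-sparse signal from $2S$ measurements, and it leaves only finitely many candidates from little more than $S$. In this work, that entire range is shown to be accessible to a polynomial-time, noise-stable method. For each $\epsilon>0$, a $K\times N$ matrix is constructed such that, whenever $K\ge(1+1/L)S+\epsilon N$, a homotopy with at most $L$ surviving branches locates every $S$-sparse signal consistent with any given data. The error is at most a dimension-free multiple of the noise level, and the factor $1+1/L$ is optimal for every $L$. It follows that the low sublevel sets of general concave priors can be located globally. It also follows that $S+\epsilon N$ measurements give stable, tractable recovery on every support for all but an exponentially small fraction of amplitudes.

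**Keywords:** Compressive Sensing, Concave Priors, Homotopy, List Decoding, Weak Recoverability.

## I. INTRODUCTION

A signal with $S$ nonzero entries has $S$ continuous degrees of freedom. A basic question of Compressive Sensing is how closely a tractable and stable method can approach this count. Let $f\in\mathbb R^N$ be indexed by $\Omega=\{1,\dots,N\}$, and call it $S$-sparse if its number of nonzero entries, $\|f\|_0$, is at most $S$. Given a $K\times N$ matrix $\Phi$ and data $g=\Phi f$, the ideal reconstruction model is

$$\min_u\|u\|_0\quad\text{s.t.}\quad\Phi u=g. \tag{1}$$

For generic $\Phi$, it returns every $S$-sparse signal if $K\ge2S$, and almost every one if $K>S$. However, (1) is NP-hard in general. Its $\ell_1$ relaxation needs on the order of $S\log(N/S)$ measurements to recover all $S$-sparse signals, whatever the matrix [1].

Between the two lie the models

$$\min_u\sum_{x\in\Omega}\rho_\sigma(|u(x)|)\quad\text{s.t.}\quad\Phi u=g, \tag{2}$$

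where the concave prior $\rho_\sigma$ tends to the indicator of $t\neq0$ as $\sigma\to0$. Standard choices are the power, normalized log, Laplace and Geman priors,

$$t^\sigma,\qquad\frac{\ln(1+t/\sigma)}{\ln(1+1/\sigma)},\qquad1-e^{-t/\sigma},\qquad\frac t{t+\sigma}. \tag{3}$$

Trzasko and Manduca proposed to approach (1) by following a solution of (2) while $\sigma$ decreases [2]. In [3] they studied the set of reconstruction residuals that a restricted isometry argument leaves viable. They called a model strongly recoverable when this set is empty and weakly recoverable when it has measure zero. They gave evidence that the conditions for the weak property relax as $\sigma\to0$, and they left the strong property open. Their analysis presumes that a global minimizer can be found.

Other work confirms that global minimizers of concave priors need fewer measurements than $\ell_1$-minimization [4], [5], but it does not compute them. Prony's method is tractable at $K=2S$, but it can amplify noise exponentially when the support is clustered [6]. Wu and Verdú showed that about $S$ measurements allow stable recovery of random signals [7]. Donoho, Javanmard and Montanari, following [8], attained this rate efficiently by spatial coupling [9]. Their guarantee concerns a signal that is independent of the matrix and has a known empirical distribution.

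A guarantee for all signals with $K<2S$ must allow several answers, as in list decoding. Generic matrices are known to have optimal list sizes in exact arithmetic [10]. The efficient decoders of [11], [12] bundle coordinates into large symbols, which corresponds to block sparsity. These decoders, like the recent ones for Reed–Solomon and algebraic geometry codes (see [13] and its references), work over finite fields and do not address small perturbations of every coordinate. List-decodable regression [14] does tolerate such noise, but in a regime corresponding to $K/N\to1$. No published method appears to combine polynomial time, dimension-free stability and a guarantee for all signals at a fixed sampling rate with $K<2S$.

In this work, such a method is given for every $K\ge S+\epsilon N$. The viable set is measured by the number of small balls needed to cover it, and the homotopy follows all of these balls as the scale decreases. Section II states the result and shows that it is optimal. Section III contains the construction and the proof. Section IV gives the consequences for concave priors and for weak recoverability.

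## II. HOW MANY SIGNALS CAN EXPLAIN THE DATA?

### A. The Viable Set

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For data $g$ and noise level $\nu$, define the viable set

$$\Lambda(g,S,\nu)=\{f\in\mathbb R^N:\ \|f\|_0\le S,\ \|\Phi f-g\|\le\nu\}. \tag{4}$$

A finite set is an *$R$-cover* of $\Lambda$ if every element of $\Lambda$ is within distance $R$ of one of its points. The following obstruction is the generalized Singleton bound of coding theory [15].

*Proposition 1:* Let $K<N$ and $K+1\le(1+1/L)S$. For every $K\times N$ matrix there is a $g$ with $|\Lambda(g,S,0)|\ge L+1$.

*Proof:* Take a nonzero null vector $h$ supported on the first $K+1$ coordinates. Split these coordinates into sets $\Omega_0,\dots,\Omega_L$ of size at least $\lfloor(K+1)/(L+1)\rfloor$. Let $u=-ah$ on $\Omega_a$, and let $u=0$ elsewhere. The signals $u+ah$, $0\le a\le L$, are distinct and have the same measurements. The $a$th one vanishes on $\Omega_a$, so it has at most $\lceil L(K+1)/(L+1)\rceil\le S$ nonzero entries. ∎

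### B. Uniform Recoverability with a Short List

Running times count real arithmetic operations, with singular value decompositions and convex programs treated as polynomial-time primitives.

*Theorem 1:* For every $\epsilon\in(0,1)$ there are constants $C$ and $N_0$ such that the following holds for $N\ge N_0$ and $\epsilon N\le K\le N$. A randomized polynomial-time construction yields, with probability at least $0.9$, a $K\times N$ matrix $\Phi$ with $\|\Phi\|\le1$ and a deterministic algorithm with these properties.

1. For every $g\in\mathbb R^K$, $\nu>0$ and $S\le K-\epsilon N$, the algorithm returns a $C\nu$-cover of $\Lambda(g,S,\nu)$ that is contained in $\Lambda(g,S,C\nu)$.
2. The cover has at most $\lceil2/\epsilon\rceil$ points. For each integer $L\ge1$, it has at most $L$ points whenever
$$K\ge(1+1/L)S+\epsilon N. \tag{5}$$
3. The running time is at most $CN^{O(1)}\log(2+\|g\|/\nu)$, with an absolute exponent.

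*Remark 1:* One matrix serves all $g$, $S$ and $\nu$, so the signal and the noise may both depend on $\Phi$. By Proposition 1, (5) is optimal up to the term $\epsilon N$. The case $L=1$ is strong recoverability. The main content lies in the range $S<K<2S$, where every matrix has restricted isometry constant $\delta_{2S}\ge1$ and the conditions of [3] cannot hold.

## III. A BRANCHING HOMOTOPY

Fix $\gamma=\epsilon/10$. A *constant* depends only on $\epsilon$, and $N$ is assumed sufficiently large.

The algorithm alternates two operations. The first replaces a ball by a bounded number of balls of half the radius without losing any viable signal (Sections III-A to III-C). The second prunes the balls back to the number in Theorem 1 (Section III-D). For the first operation, $\Omega$ is divided into $n$ *blocks* of constant size $b$.

### A. Recovery Within One Block

In the next lemma, it is essential that the number of balls is independent of $b$. Their radius may depend on $b$. The exact part of the proof combines a dimension count in the manner of [16] with the sampling argument of [17].

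*Lemma 1:* Let $G$ be a $k\times b$ matrix, $k\ge\gamma b$, whose entries are algebraically independent over $\mathbb Q$. For an integer $\ell\ge1$, put $F(\ell)=\lceil(\ell/\gamma)^{(\ell+1)/\gamma}\rceil$. There is a number $C(G,\ell)$ such that, for all $y\in\mathbb R^k$, all $\nu>0$ and all nonempty sets $Z_1,\dots,Z_b$ of at most $\ell$ reals, the set

$$X=\{v\in\mathbb R^b:\ \|Gv-y\|_\infty\le\nu,\ \ \#\{x:\operatorname{dist}(v(x),Z_x)>\nu\}\le k-\gamma b\}$$

has a $C(G,\ell)\nu$-cover with at most $F(\ell)$ points. The cost of computing this cover is bounded in terms of $G$ and $\ell$.

*Proof:* It is first shown that $|X|\le F(\ell)$ when $\nu=0$. If $k\ge b$, then $G$ is injective, so assume $k<b$.

Let $v_0,\dots,v_j\in X$ be affinely independent. Their entries generate a field of transcendence degree at most $\ell b+(j+1)(k-\gamma b)$. Each row of $G$ satisfies $j$ independent linear equations over this field. Therefore

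$$kb\le\ell b+(j+1)(k-\gamma b)+k(b-j),$$

which gives $j+1\le(\ell+1)/\gamma$.

Now let $j$ be the dimension of the affine hull of $X$. Each nonzero direction of this hull is a null vector of $G$, so it has more than $k$ nonzero entries. For a fixed $v\in X$, at least $\gamma b$ of these entries are at indices where $v(x)\in Z_x$.

Draw $j$ indices independently and uniformly. With conditional probability at least $\gamma$, each new index satisfies $v(x)\in Z_x$ and lowers the dimension of the space of directions vanishing on the indices drawn so far. Thus, with probability at least $\gamma^j$, the drawn coordinates determine points of the hull uniquely and all satisfy $v(x)\in Z_x$. For a given draw, this event holds for at most $\ell^j$ vectors $v$. Hence $|X|\le(\ell/\gamma)^j\le F(\ell)$.

For $\nu>0$, take $F(\ell)+1$ points of $X$. For each point, record a *pattern*: which indices are exceptional, and which element of $Z_x$ is approximated at each other index. Regard the points, $y$ and the elements of the $Z_x$ together as one vector. This vector satisfies, with error at most $\nu$ per equation, a homogeneous linear system determined by $G$ and the patterns.

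There are finitely many such systems. The vector is therefore within $C'\nu$ of an exact solution, where $C'$ depends only on $G$ and $\ell$. In an exact solution two of the points coincide, by the first part. So two of the original points are within $2C'\nu$ of each other.

Finally, $X$ is a finite union of polyhedra, one for each pattern. Each has diameter at most $C''\nu$, because any $\min(k,b)$ columns of $G$ are independent. Choose a point in each nonempty polyhedron, and retain a maximal subset with mutual distances above $2C'\nu$. This is a $(2C'+C'')\nu$-cover with at most $F(\ell)$ points. ∎

### B. Sharing Measurements Among Blocks

By Lemma 1, a block containing $s_B$ nonzero entries needs only $s_B+\gamma b$ measurements. The difficulty is that the loads $s_B$ are unknown and may be very uneven.

Each measurement will therefore combine several blocks with widely different gains. It then acts as a measurement of the block whose weighted error is currently largest. As that block is refined, the measurement passes to another block. Unequal gains with successive cancellation are familiar from superposition coding [18]. Here they let the allocation of measurements adapt to the support.

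A *check* $c$ consists of $\Delta$ blocks, each with an exponent $e_{cB}\in\{1,\dots,E\}$. Given *levels* $t_B\in\{0,\dots,E\}$, a member $B$ *owns* $c$ if

$$t_B+e_{cB}\le E\quad\text{and}\quad t_B+e_{cB}+2\le t_{B'}+e_{cB'}\ \text{ for all other members }B'. \tag{6}$$

*Lemma 2:* For $\eta\in(0,1)$ there are integers $\Delta,E,D,d$, depending only on $\gamma$ and $\eta$, with the following property. For large $n$, a random construction gives, with probability at least $0.99$, at most $Dn$ checks such that:

- each check has distinct members, and each block belongs to at most $d$ checks;
- for every assignment of levels with at least $\eta n$ zeros, at least $(1-\gamma)Dn$ checks have an owner.

*Proof:* Choose $\Delta$ with $(1-\eta)^\Delta\le\gamma/8$, and then $E$ with $3\Delta^2/E\le\gamma/8$. Draw $Dn$ checks, with all members and exponents independent and uniform.

Fix the levels. A check has an owner if some member has level zero and no two of its values $t_B+e_{cB}$ differ by less than 2. It therefore lacks an owner with probability at most $\gamma/4$. By Hoeffding's inequality, more than $\gamma Dn/2$ checks lack one with probability at most $e^{-\gamma^2Dn/8}$. Choose $D$ so that this is at most $(2E+2)^{-n}$. A union bound over all level assignments then has total probability at most $2^{-n}$.

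Delete every check that has a repeated member, or a member that occurs more than $d$ times overall. By Markov's inequality, a given check is deleted with probability at most $\Delta^2/n+\Delta(1+D\Delta)/d$. This is below $\gamma/400$ for large $d$ and $n$. So more than $\gamma Dn/2$ checks are deleted with probability at most $1/200$. ∎

Each check will supply $r$ measurements. The following process is used only in the analysis.

*Lemma 3:* Take the checks of Lemma 2. Let $N=nb$, $r\le b$, $Dnr\ge K-6\gamma N$, and let $s_B\ge0$ satisfy $\sum_Bs_B\le K-9\gamma N$. Start with all levels zero. In each round, simultaneously raise by one the level of every block whose set $O$ of owned checks satisfies $r|O|\ge s_B+\gamma b$. After $T=\lfloor Ed/\gamma\rfloor+1$ rounds, fewer than $\eta n$ blocks have level zero.

*Proof:* By (6), an owner has level below $E$, so levels never exceed $E$. Suppose that at least $\eta n$ blocks stay at level zero throughout. In each round, the owned checks supply at least $(1-\gamma)Dnr\ge K-7\gamma N$ measurements. The blocks that do not rise own at most $\sum_B(s_B+\gamma b)\le K-8\gamma N$ of them. A block owns at most $db$ measurements, so at least $\gamma n/d$ blocks rise. After $T$ rounds the levels sum to more than $En$, a contradiction. ∎

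### C. Halving the Scale

The process above will produce a short list for each block. Trying all combinations of their elements would take exponential time. To avoid this, the coordinates are regrouped along an expander, as in [19], and the consistent choices are enumerated in a space of bounded dimension. A related enumeration, based on a regularity lemma, appears in [12]. The next lemma is a form of the local-to-global correlation argument of [20]. Let $J$ denote an all-ones matrix.

*Lemma 4:* Let $A$ be an $m\times m$ doubly stochastic matrix with $\|A-J/m\|\le\theta^2/2$. If $0\le M\le A$ entrywise, then at most $4\theta^{-4}$ singular values of $M$ are at least $\theta$.

*Proof:* Suppose there are $j\ge1$ such values. Let $u_a,v_{a'}\in\mathbb R^j$ be the rows of the corresponding matrices of left and right singular vectors. Put $U_a=u_au_a^T/\|u_a\|$ and $V_{a'}=v_{a'}v_{a'}^T/\|v_{a'}\|$, with zero rows giving zero. Since $\|A\|\le1$ and $\sum\|u_a\|^2=\sum\|v_{a'}\|^2=j$, the Cauchy–Schwarz inequality gives

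$$(j\theta)^2\le\Big(\sum A_{aa'}|\langle u_a,v_{a'}\rangle|\Big)^2\le j\sum A_{aa'}\langle U_a,V_{a'}\rangle .$$

The positive semidefinite matrix $\sum U_a$ has trace at most $\sqrt{mj}$. Its operator norm is at most $\sqrt m$, because $\xi^T(\sum U_a)\xi\le\sum|\langle u_a,\xi\rangle|\le\sqrt m$ for unit $\xi$. Hence $\|\sum U_a\|_F^2\le m\sqrt j$, and the same holds for $\sum V_{a'}$.

Splitting $A$ into $J/m$ and $A-J/m$ bounds the last sum in the display by $\sqrt j+j\theta^2/2$. Thus $\theta^2/2\le j^{-1/2}$. ∎

*Lemma 5:* There are constants $\zeta\in(0,1/2]$ and $Q$, and a random $K\times N$ matrix $\Phi_0$, such that the following holds with probability at least $0.98$. The norm of $\Phi_0$ is at most $1/2$. Given any $\Phi$ with $\|\Phi-\Phi_0\|\le\zeta$, and any $g$, $z\in\mathbb R^N$ and $R>0$, one can compute in polynomial time an $R/2$-cover, with at most $Q$ points, of

$$\{f:\ \|f\|_0\le K-\epsilon N,\ \|f-z\|\le R,\ \|\Phi f-g\|\le\zeta R\}. \tag{7}$$

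*Proof:* It suffices to bound $\|\Phi_0\|$ by a constant, since $\Phi_0$ and $\zeta$ can be rescaled together. By appending fewer than $b$ zero coordinates, it also suffices to treat $N=nb$ and $\|f\|_0\le K-9\gamma N$.

*Choice of constants.* They are fixed in the following order.

1. Let $\Phi_3$ have $\lceil\gamma N\rceil$ rows and independent $\mathcal N(0,1/\lceil\gamma N\rceil)$ entries. For a small constant $\eta_0>0$, with probability at least $0.99$, its norm is at most $3/\sqrt\gamma$ and its restricted isometry constant of order $2\lfloor\eta_0N\rfloor$ is at most $0.2$ [21]. In that case $\ell_1$-minimization with residual constraint $\xi$ recovers any $\eta_0N$-sparse vector to within $9\xi$ from data with noise of norm at most $\xi$ [22]. Put $\eta=\gamma\eta_0/10$.
2. Take $\Delta,E,D,d,T$ from Lemmas 2 and 3. Choose $H\ge1$ with $(1+\Delta)(d\Delta)^T\le\eta H^2$.
3. Define $\ell_0=1$ and $\ell_{k+1}=\ell_k+2^dEF(1)\ell_k^{d\Delta}$. Put $\ell=F(\ell_T)\ge\ell_T$ and $\theta=\eta^{3/2}/(2\ell)$.
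4. Choose $b\ge D/\gamma$ so that, for all large $n$, there is a $b$-regular bipartite multigraph on $n+n$ vertices whose normalized biadjacency matrix $A$ satisfies $\|A-J/n\|\le\theta^2/2$. The double cover of a power of an explicit expander will do [23].
5. Fix a $db\times b$ matrix $G$ with algebraically independent entries and $\|G\|\le1$. Let $C_1\ge1$ bound the numbers in Lemma 1 for all admissible row submatrices of $G$ and all set sizes up to $\ell_T$.
6. Choose $\lambda\in(0,1)$ so small that $C_1\Delta\lambda\le1$ and that $\kappa=C_1H\lambda$ satisfies $93\kappa\sqrt{b/\gamma}\le1/2$. Put $\zeta=\lambda^{E+2}/2$.

*The matrix.* Identify $\Omega$ with the edges of the multigraph. The edges at a left vertex form a block $B$, and those at a right vertex form a *group* $P$. Thus $A_{PB}=|P\cap B|/b$.

Take the checks of Lemma 2 and put $r=\lfloor(K-5\gamma N)/(Dn)\rfloor$. This value meets the hypotheses of Lemma 3. For each block $B$, assign to its checks disjoint sets of $r$ rows of $G$, denoted $G_{cB}$. Define

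$$(\Phi_1u)_c=\sum_{B\in c}\lambda^{e_{cB}}G_{cB}u_B. \tag{8}$$

Let $\Phi_2$ apply the first $\lceil2\gamma b\rceil$ rows of $G$ to each group. Together, $\Phi_2$ and $\Phi_3$ have at most $5\gamma N$ rows. Stack $\Phi_1,\Phi_2,\Phi_3$ and add zero rows to obtain the $K\times N$ matrix $\Phi_0$. Its norm is at most $\sqrt{d\Delta}+1+3/\sqrt\gamma$.

Rescale the data so that $R=\sqrt n$, and compute $y=g-\Phi z$. Fix $f$ in (7) and put $h=f-z$. Then

$$y=\Phi_0h+w,\qquad\|h\|\le\sqrt n,\qquad\|w\|\le\lambda^{E+2}\sqrt n. \tag{9}$$

The computations below do not depend on $f$.

*Step 1: lists for the blocks.* Start with $\mathcal L_B^0=\{0\}$. To form $\mathcal L_B^{k+1}$, keep $\mathcal L_B^k$ and run through all of the following choices:

- a set $O$ of checks of $B$ with $r|O|\ge\gamma b$;
- a number $t\in\{0,\dots,E-1\}$;
- an element $\hat h_{B'}\in\mathcal L_{B'}^k$ for each other block $B'$ sharing a check with $B$.

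For each choice, compute

$$\tilde y_c=\lambda^{-e_{cB}}\Big(y_c-\sum_{B'\in c,\,B'\ne B}\lambda^{e_{cB'}}G_{cB'}\hat h_{B'}\Big),\qquad c\in O. \tag{10}$$

Apply Lemma 1 to the stacked matrices $G_{cB}$ and data $\tilde y_c$, with $Z_x=\{-z(x)\}$ and tolerance $\Delta H\lambda^{t+2}$. Add the resulting cover to the list. By induction, $|\mathcal L_B^k|\le\ell_k$.

Call a block *bad* if $\|h_B\|>H$, or if it belongs to a check with $\|w_c\|>H\lambda^{E+2}$. By (9), at most $(1+\Delta)n/H^2$ blocks are bad. Call two blocks adjacent if they share a check. By the choice of $H$, at most $\eta n$ blocks lie within distance $T$ of a bad block.

Let $t_B^k$ be the levels after $k$ rounds of Lemma 3, with $s_B=\|f_B\|_0$. The claim is:

> If no bad block is within distance $k$ of $B$, then $\mathcal L_B^k$ contains a point within $H\lambda^{t_B^k}$ of $h_B$.

This holds for $k=0$, and the inductive step is immediate if $B$ does not rise. Suppose that $B$ rises in round $k+1$. Choose its owned set $O$, its level $t=t_B^k$, and the approximations to its neighbors supplied by the induction hypothesis. By (6) and (10), for $c\in O$,

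$$\|\tilde y_c-G_{cB}h_B\|\le H\lambda^{E+2-e_{cB}}+\sum_{B'\ne B}H\lambda^{t_{B'}^k+e_{cB'}-e_{cB}}\le\Delta H\lambda^{t+2}.$$

Moreover, $h(x)=-z(x)$ at all but $s_B\le r|O|-\gamma b$ coordinates of $B$. Lemma 1 therefore returns a point within $C_1\Delta H\lambda^{t+2}\le H\lambda^{t+1}$ of $h_B$. This proves the claim.

Let $h^*$ consist, in each block, of the element of $\mathcal L_B^T$ closest to $h_B$. Call a coordinate *wrong* if $|h^*(x)-h(x)|>H\lambda$. By the claim and Lemma 3, at most $2\eta N$ coordinates are wrong.

*Step 2: lists for the groups.* For $x\in B$, now let $Z_x=\{\alpha(x):\alpha\in\mathcal L_B^T\}$. Apply Lemma 1, with these sets and tolerance $H\lambda$, to the $\Phi_2$-measurements $y_P$ of each group. This gives a list $\mathcal L_P$ with at most $\ell$ elements.

Let $\phi_P$ be the fraction of wrong coordinates in $P$. Its average over the groups is at most $2\eta$. Call $P$ *good* if $\phi_P\le\gamma$ and $\|w_P\|\le H\lambda$. At most $(2\eta/\gamma+\eta)n$ groups are not good. For a good group, $\mathcal L_P$ contains a point $\beta_P^*$ within $\kappa$ of $h_P$.

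*Step 3: combining the lists.* Pad all final block and group lists to length $\ell$. For $\beta\in\mathcal L_P$ and $\alpha\in\mathcal L_B^T$, define

$$M_{(P,\beta),(B,\alpha)}=\tfrac1b\,\#\{x\in P\cap B:\ |\beta(x)-\alpha(x)|>2\kappa\}.$$

Then $0\le M/\ell\le A\otimes(J/\ell)$, and the last matrix satisfies the hypothesis of Lemma 4. Let $Y$ be the span of the left singular vectors of $M$ with singular value at least $\ell\theta$. Its dimension is at most $4\theta^{-4}$.

Let $\chi$ be the indicator vector of the $n$ choices that make up $h^*$, and put $s=M\chi$. The entry $s(P,\beta)$ is the fraction of $P$ on which $\beta$ and $h^*$ differ by more than $2\kappa$. Thus $\|s\|\le\sqrt{\ell n}$ and $\operatorname{dist}(s,Y)\le\ell\theta\sqrt n$.

Enumerate a grid that is an $\ell\theta\sqrt n$-cover of the ball of radius $\sqrt{\ell n}$ in $Y$. Its size is bounded by a constant $Q$. For each grid point $\hat s$, form $\tilde h$ by choosing in every group the $\beta$ that minimizes $\hat s(P,\beta)$.

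Some grid point satisfies $\|\hat s-s\|^2\le4\ell^2\theta^2n=\eta^3n$. For this point, all but $\eta n$ groups have every entry of $\hat s$ accurate to within $\eta$. If such a group is good, then $s(P,\beta_P^*)\le\phi_P$, so the chosen $\beta$ has $s(P,\beta)\le\phi_P+2\eta$. Hence $|\tilde h(x)-h(x)|\le3\kappa$ outside a fraction $2\phi_P+2\eta$ of that group.

Summing over the groups, the fraction of $\Omega$ on which this bound fails is at most

$$(2\eta/\gamma+\eta)+\eta+4\eta+2\eta\le10\eta/\gamma=\eta_0.$$

*Step 4: removing the remaining errors.* For this grid point, $h-\tilde h=p+q$, where $p$ is $\eta_0N$-sparse and $\|q\|\le3\kappa\sqrt N$. Let $y_3$ be the part of $y$ belonging to $\Phi_3$. By (9),

$$\|y_3-\Phi_3\tilde h-\Phi_3p\|\le\xi:=10\kappa\sqrt{N/\gamma}.$$

For every grid point, compute a vector $\hat p$ of least $\ell_1$-norm subject to $\|y_3-\Phi_3\tilde h-\Phi_3\hat p\|\le\xi$, and output $z+\tilde h+\hat p$. For the grid point above, the distance from the output to $f$ is at most

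$$9\xi+3\kappa\sqrt N\le93\kappa\sqrt{b/\gamma}\,\sqrt n\le R/2.\qquad∎$$

### D. Bounding the Number of Branches

Repeated use of Lemma 5 alone would multiply the number of branches at every scale. However, the lemma tolerates a perturbation of constant norm, and this freedom can be used to control the viable set. Define

$$\Phi=\Phi_0+\frac{\zeta}{3\sqrt N}\,\Gamma,\qquad m_0=\lceil2/\epsilon\rceil, \tag{11}$$

where $\Gamma$ is an independent matrix of standard Gaussian entries.

*Lemma 6:* There is a constant $\tau>0$ such that, for any fixed $\Phi_0$ of norm at most $1/2$, the following holds with probability at least $0.99$. First, $\|\Phi-\Phi_0\|\le\zeta$, and so $\|\Phi\|\le1$. Second, let $1\le j\le m_0$, let $W\in\mathbb R^{N\times j}$ have orthonormal columns and rows $W_x$, and let $V_x\subset\mathbb R^j$, $x\in\Omega$, be subspaces of which at most $2^{m_0+1}$ are distinct. If

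$$\|\Phi W\|_F\le\tau\quad\text{and}\quad\sum_x\operatorname{dist}(W_x,V_x)^2\le\tau^2, \tag{12}$$

then $\sum_x\dim V_x>j(K-\gamma N)$.

*Proof:* The bound $\|\Gamma\|\le3\sqrt N$ fails with exponentially small probability. Suppose it holds and that there is a counterexample to the second statement, with $\tau\le1/6$.

Replace each distinct $V_x$ by a subspace $V_x'$ of the same dimension from a fixed finite family, changing its orthogonal projector by at most $\tau/\sqrt j$. There are at most $C(\tau)2^{(m_0+1)N}$ possible sequences $(V_x')$.

The matrix $W$ is within Frobenius distance $2\tau$ of the ball of radius $\sqrt j$ in $\bigoplus_xV_x'$. This space has dimension at most $j(K-\gamma N)$, so the ball has a $\tau$-net with at most $(3\sqrt j/\tau)^{j(K-\gamma N)}$ points. Some net point $W'$ is within $3\tau$ of $W$. Its least singular value is at least $1/2$, and $\|\Phi W'\|_F\le4\tau$.

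For a fixed $W'$ with least singular value at least $1/2$, the rows of $\Phi W'$ are independent Gaussian vectors with covariance at least $\zeta^2I/(36N)$. A ball of radius $a$ in $\mathbb R^m$ has volume at most $(a\sqrt{2\pi e/m})^m$. Multiplying this volume by the maximal density, and using $K\ge\epsilon N$, gives

$$\mathbb P(\|\Phi W'\|_F\le4\tau)\le\Big(\frac{40\tau}{\zeta\sqrt\epsilon}\Big)^{jK}.$$

The union bound is at most $m_0C(\tau)C_*^N\tau^{\gamma N}$, where the constant $C_*$ does not depend on $\tau$. Choose $\tau$ with $C_*\tau^\gamma\le1/2$, and then take $N$ large. ∎

Taking $j=1$, with $V_x=\mathbb R$ on the support of $u$ and $V_x=\{0\}$ elsewhere, shows that

$$\|\Phi u\|\ge\tau\|u\|\quad\text{whenever}\quad\|u\|_0\le K-\gamma N. \tag{13}$$

The next proof adapts the partition argument of Chen and Zhang [24] to approximate solutions, whose mutual distances may have very different sizes.

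*Lemma 7:* There is a constant $C_0$ such that the following holds for every $\Phi$ satisfying the conclusions of Lemma 6. Let $m\le m_0$. If $f_0,\dots,f_m$ satisfy $\|\Phi f_a-g\|\le\nu$ and have mutual distances above $C_0\nu$, then

$$\sum_{a=0}^m\|f_a\|_0\ge m(K-\gamma N). \tag{14}$$

*Proof:* Let $I_x=\{a:f_a(x)=0\}$. Since $\sum_x(|I_x|-1)=mN-\sum_a\|f_a\|_0$, it suffices to prove

$$\sum_x(|I_x|-1)_+\le m(N-K+\gamma N). \tag{15}$$

Proceed by induction on $m$, the case $m=0$ being trivial. Suppose that no constant works for $m$. Then there is a sequence of counterexamples to (15), in which $N$, $K$ and $\Phi$ may vary, such that the least mutual distance divided by $\nu$ tends to infinity. Rescale each counterexample to have diameter one, so that $\nu\to0$.

Write $f_a-f_0=Uq_a$, where $U\in\mathbb R^{N\times m}$ has orthonormal columns. Along a subsequence, $q_a\to p_a$ for every $a$. The limits include $p_0=0$ and span a space of some dimension $j\ge1$. After a fixed rotation, identify this space with $\mathbb R^j$, and let $W$ be the first $j$ columns of $U$. Then

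$$\|f_a-f_{a'}-W(p_a-p_{a'})\|\to0\quad\text{for all }a,a'. \tag{16}$$

In particular $\|\Phi Wp_a\|\to0$ for every $a$, so $\|\Phi W\|_F\to0$.

For $I\subset\{0,\dots,m\}$, let $\mathcal D(I)=\operatorname{span}\{p_a-p_{a'}:a,a'\in I\}$, and put $V_x=\mathcal D(I_x)^\perp$. With $C_p$ depending only on the limit points,

$$\operatorname{dist}(W_x,V_x)^2\le C_p\sum_{a,a'\in I_x}\langle W_x,p_a-p_{a'}\rangle^2.$$

For $a,a'\in I_x$, the vector $f_a-f_{a'}$ vanishes at $x$. By (16), the sum of the right-hand side over $x$ therefore tends to zero. Thus (12) eventually holds, and Lemma 6 gives

$$\sum_x\dim\mathcal D(I_x)\le j(N-K+\gamma N). \tag{17}$$

Choose an ordered basis of $\mathbb R^j$ from among the $p_a$. For $0\le i\le j$, let $\Pi_i$ be the set of $a$ for which $i$ is the least number such that $p_a$ lies in the span of the first $i$ basis vectors. These $j+1$ nonempty sets partition $\{0,\dots,m\}$. Points chosen from distinct parts are affinely independent, so a set $I$ meets at most $\dim\mathcal D(I)+1$ parts. Consequently,

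$$(|I|-1)_+\le\dim\mathcal D(I)+\sum_{i=0}^j(|I\cap\Pi_i|-1)_+.$$

Sum this inequality over the sets $I_x$. Each part has at most $m$ elements, so the induction hypothesis eventually applies to it. Together with (17), this bounds the left side of (15) by

$$\Big(j+\sum_{i=0}^j(|\Pi_i|-1)\Big)(N-K+\gamma N)=m(N-K+\gamma N),$$

a contradiction. ∎

### E. Completing the Homotopy

*Proof of Theorem 1:* Take $\Phi$ from (11). The conclusions of Lemmas 5 and 6 hold together with probability at least $0.9$. Write $\Lambda=\Lambda(g,S,\nu)$.

An $R$-cover of $\Lambda$, with $R\ge\nu$, is *pruned* in three steps.

1. Keep only the $S$ largest entries of each point. Since the elements of $\Lambda$ are $S$-sparse, this gives a $2R$-cover.
2. Discard every point $u$ with $\|\Phi u-g\|>3R$. No point within $2R$ of $\Lambda$ is discarded.
3. Keep a maximal subset with mutual distances above $3C_0R$.

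The result is a $(3C_0+2)R$-cover of $\Lambda$ contained in $\Lambda(g,S,3R)$.

If $m+1$ points survive, with $m\le m_0$, then Lemma 7 gives $(m+1)S\ge m(K-\gamma N)$. This is impossible for $m=m_0$, because

$$(m_0+1)S\le m_0(K-\epsilon N)+N\le m_0(K-\epsilon N/2).$$

If (5) holds and $L\le m_0$, it is also impossible for $m=L$, because $(L+1)S\le L(K-\epsilon N)$. The pruned cover therefore has the size asserted in the theorem.

Fix a constant integer $k\ge1$ with $2^{k-1}\ge3C_0+2$. By (13), $\{0\}$ is an $R$-cover of $\Lambda$ for

$$R=\max\{(\|g\|+\nu)/\tau,\ \nu/\zeta\}.$$

Starting from this cover, repeat the following pass. Prune the current $R$-cover, and stop if $R<\nu/\zeta$. Otherwise apply Lemma 5 to all current points $k$ times in succession, with radii $2^{k-1}R,\dots,2R,R$. Each radius is at least $\nu/\zeta$, so no element of $\Lambda$ is lost. The result is an $R/2$-cover with at most $m_0Q^k$ points. Replace $R$ by $R/2$.

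Throughout, $R\ge\nu/(2\zeta)\ge\nu$, so pruning is always valid. At termination, the output is a $(3C_0+2)\nu/\zeta$-cover contained in $\Lambda(g,S,3\nu/\zeta)$. The number of passes is at most a constant times $\log(2+\|g\|/\nu)$. Each pass uses Lemma 5 a bounded number of times, and each use costs at most a constant times a fixed power of $N$. ∎

## IV. EXAMPLES OF THE RESULTING RECOVERABILITY TRENDS

In this section, $\Phi$ is the matrix of Theorem 1. As an illustration, consider a sampling rate of 4%, the rate of the imaging example in [3]. For small $\epsilon$, condition (5) gives one candidate at any fixed sparsity below 2%, at most three below 3%, and at most nine below 3.6%. The number stays bounded at any fixed sparsity below 4%.

The first consequence concerns the global structure of (2).

*Corollary 1:* Assume (5). Let $\rho_\sigma$ be nonnegative and nondecreasing, and let $\omega_\sigma>0$ satisfy $\rho_\sigma(\omega_\sigma)\ge1-\epsilon$. For every $g$, the algorithm with $\nu=\omega_\sigma\sqrt N$ returns at most $L$ points that form a $(C+1)\omega_\sigma\sqrt N$-cover of

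$$\Big\{u:\ \Phi u=g,\ \sum_x\rho_\sigma(|u(x)|)\le S-\epsilon N\Big\}. \tag{18}$$

*Proof:* Let $u$ belong to (18) and have $k$ entries of magnitude above $\omega_\sigma$. Then $k(1-\epsilon)\le S-\epsilon N$, so $k\le S$. Deleting the other entries moves $u$ by at most $\nu$ and produces an element of $\Lambda(g,S,\nu)$. Now apply Theorem 1. ∎

For the priors in (3), the following values are admissible.

| Prior | Power | Normalized log | Laplace | Geman |
|---|---|---|---|---|
| $\omega_\sigma$ | $(1-\epsilon)^{1/\sigma}$ | $\sigma^\epsilon$ | $\sigma\ln(1/\epsilon)$ | $\sigma/\epsilon$ |

Suppose that $g=\Phi f$, with $\|f\|_\infty\le1$ and $\|f\|_0\le S-\epsilon N$. For each of these priors, (18) contains $f$ and every feasible point of no greater cost. All global minimizers of (2) are therefore located to root-mean-square accuracy $(C+1)\omega_\sigma$. This tends to zero with $\sigma$, uniformly in $N$.

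The next statement gives weak recoverability with a measure bound. As in [3], the measure is uniform on a cube, but here it is placed on the signal amplitudes.

*Corollary 2:* There is a constant $C'$ with the following property. Let $K\ge S+\epsilon N$, and let $T_0$ be any support of size at most $S$. Outside a subset of $[-1,1]^{T_0}$ of normalized measure at most $e^{-N}$, every signal $f$ is recovered stably: whenever $\|g-\Phi f\|\le\nu$, the output is nonempty and all of its points are within $C'\nu$ of $f$.

*Proof:* By Theorem 1, it suffices to bound $\|f-u\|$ by a constant times $\|\Phi(f-u)\|$ for all $S$-sparse $u$. Let $T_1$ be the support of $u$, and put $j=\lceil\gamma N\rceil$. If $|T_0\setminus T_1|<j$, then $f-u$ is $(S+j)$-sparse and (13) applies.

Otherwise choose $j$ coordinates in $T_0\setminus T_1$, and fix the remaining entries of $f$. Consider the values of the chosen entries for which

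$$\operatorname{dist}(\Phi f,\Phi\mathbb R^{T_1})\le c\sqrt N. \tag{19}$$

By (13), these values form a set of diameter at most $2c\sqrt N/\tau$. Its normalized measure is at most $(5c/(\tau\sqrt\gamma))^j$, which is below $(2e)^{-N}$ for a small constant $c$. Exclude the signals satisfying (19) for any of the at most $2^N$ such supports $T_1$.

Every remaining signal satisfies $\|\Phi(f-u)\|>c\sqrt N\ge c\|f\|$. The required bound follows, since (13) also gives

$$\|f-u\|\le\|f\|+\tau^{-1}\big(\|f\|+\|\Phi(f-u)\|\big).\qquad∎$$

*Remark 2:* Let $\Phi f=g$ with $\|f\|_0\le S\le K-\epsilon N$. Once $C\nu$ is below the least nonzero magnitude of $f$, the support of some output point contains that of $f$. By (13), a linear solve on this support returns $f$ exactly. Hence all minimizers of (1) are found whenever the minimum is at most $K-\epsilon N$, in time polynomial in $N$ and the logarithm of their dynamic range. If the minimum is larger, any basic solution is already within $\epsilon N$ of optimal.

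## V. SUMMARY

At every fixed sampling rate, a suitably designed matrix lets a polynomial-time, noise-stable algorithm match $\ell_0$-minimization with only $\epsilon N$ extra measurements. The transition from strong to weak recoverability follows the optimal law $K\approx(1+1/L)S$, where $L$ is the number of branches retained by the homotopy.

The result has three limitations. The matrix is specially constructed, so nothing is claimed for Fourier or unstructured Gaussian sampling. The homotopy uses a combinatorial refinement step, so it gives no guarantee for the local descent of [2]. Its constants are independent of $N$ but far too large for practical use. Reducing them, and replacing $\epsilon N$ by $\epsilon S$ in polynomial time for all $S=o(N)$, remain open.

## REFERENCES

[1] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

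[2] J. Trzasko and A. Manduca, "Highly undersampled magnetic resonance image reconstruction via homotopic $\ell_0$-minimization," *IEEE Trans. Medical Imaging*, vol. 28, 2009.

[3] J. Trzasko and A. Manduca, "Relaxed conditions for sparse signal recovery with general concave priors," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[4] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[5] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," arXiv:1011.5936, 2010.

[6] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. STOC*, 2015.

[7] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Information Theory*, vol. 58, 2012.

[8] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Physical Review X*, vol. 2, 2012.

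[9] D. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Information Theory*, vol. 59, 2013.

[10] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," in *Proc. STOC*, 2023.

[11] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: error-correction with optimal redundancy," *IEEE Trans. Information Theory*, vol. 54, 2008.

[12] S. Srivastava and M. Tulsiani, "List decoding expander-based codes up to capacity in near-linear time," preprint, 2025.

[13] "Explicit one-point algebraic geometry codes achieving list decoding capacity," arXiv:2612.40389.

[14] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," in *Proc. NeurIPS*, 2019.

[15] C. Shangguan and I. Tamo, "Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius," in *Proc. STOC*, 2020.

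[16] V. Zyablov and M. Pinsker, "List concatenated decoding," *Problems of Information Transmission*, vol. 17, 1981.

[17] S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters, "Improved decoding of folded Reed–Solomon and multiplicity codes," in *Proc. FOCS*, 2018.

[18] A. Joseph and A. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Information Theory*, vol. 60, 2014.

[19] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," in *Proc. FOCS*, 1995.

[20] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[21] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, 2008.

[22] E. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 346, 2008.

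[23] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021.

[24] Y. Chen and Z. Zhang, "Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds," in *Proc. STOC*, 2025.
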